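# Short Proofs of Bounds on Information Leakage in Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Grosso, Pichler, Palamidessi and Piantanida proved that a large generalization gap forces a successful membership inference attack when the loss is bounded, sub-Gaussian or exponentially tail-bounded. We prove all three cases with one elementary argument: the gap is the integral, over all thresholds, of the advantage obtained by thresholding the loss. No densities, likelihood ratios or couplings are needed. The resulting bound covers every integrable loss, has a smaller error term, and is sharp for a balanced prior. We also give a short, self-contained proof of their mutual information theorem, whose printed statement needs three qualifications.

**Keywords:** Membership Inference, Generalization Gap, Mutual Information.

## 1. Introduction

A Membership Inference Attack (MIA) tries to decide whether a given record was used to train a model [2]. An overfitted model has a lower average loss on its training records than on fresh ones. This does not immediately give a good attack, because the difference may come from rare, very large losses.

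Del Grosso et al. [1, Theorems 2–4] showed that a tail condition on the loss removes this obstacle, for any prior probability of membership. We take this three-part result as their main theorem. Their other principal result [1, Theorem 5] bounds both attack success and generalization in terms of mutual information. We prove both, without using any lemma of [1].

### 1.1. Summary of Contributions

**1.** *One proof for all three classes of losses.* Theorem 1 follows by integrating the advantage of a threshold attack. The three theorems of [1] are obtained by substituting a tail bound (Corollary 1).

**2.** *A stronger conclusion from the same argument.* The attack makes a single comparison, the error term is smaller, and the truncation level is unrestricted. For a balanced prior, the bound cannot be improved even with white-box access (Section 4).

**3.** *A short proof of the mutual information bounds.* The attack bound and the generalization bound both follow from one application of Jensen's inequality (Theorem 2). Appendix A shows by counterexample why the statement printed in [1] must be qualified.

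### 1.2. Related Work

**Generalization and Membership Inference:** Yeom et al. [3, Theorem 2] treat a loss in $[0,B]$ with a balanced prior. Their randomized attack amounts to comparing the loss with a uniformly random threshold, and it is the closest precursor of our proof. Bentley et al. [4] treat the 0–1 loss with an arbitrary prior. Aubinais et al. [5] analyze a single threshold, assuming that the training loss is small with high probability. The only earlier proof we know of the full theorem is the one in [1].

**Covariance Inequalities:** Our integral formula for the gap is Hoeffding's covariance identity (see [6]) with one variable binary. Bounding its integrand both by a dependence coefficient and by a tail probability is the idea behind Rio's covariance inequality [7]. We use that idea here, where the integrand is itself the advantage of an attack.

**Change of Measure:** The generalization bound in [1, Theorem 5] follows Bassily et al. [8], and the attack bound is a form of Fano's inequality. The usual proofs reduce to two Bernoulli laws; see Gerchinovitz et al. [9] and Liu et al. [10]. We use instead the easy half of the Donsker–Varadhan formula [11], which we reprove. Applying it to two-valued functions is a known device [12, Appendix 1], and [10] explains its equivalence with the Bernoulli reduction. For Theorem 2 we therefore claim a shorter derivation from known ideas.

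## 2. Preliminaries

We use the model of [1]. Logarithms are natural, all functions are measurable, and
$$d_{\rm KL}(u\|p)=u\ln\frac up+(1-u)\ln\frac{1-u}{1-p},\qquad 0\ln 0=0 .$$

### 2.1. Learning and Inference

A possibly randomized algorithm maps an i.i.d. training set $\mathbf Z=(Z_1,\dots,Z_n)$ to parameters $\widehat\theta$. Let $Z$ be a fresh sample from the same distribution. We write $\varrho(\theta,z)\in\mathbb R$ for the loss of the model $\theta$ at $z$, averaged over any randomness in its prediction. We assume that $\varrho(\theta,Z)$ is integrable for almost every $\theta$ under the law of $\widehat\theta$.

**Definition 1 (Generalization gap).** Put $W_\theta(z)=\mathbb E[\varrho(\theta,Z)]-\varrho(\theta,z)$. The generalization gap and its mean, when the latter exists, are
$$\mathcal G_{\rm G}=\frac1n\sum_{i=1}^n W_{\widehat\theta}(Z_i),\qquad \mathcal E_{\rm G}=\mathbb E[\mathcal G_{\rm G}].$$

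### 2.2. Attack Model and Assumptions

An attacker sees $\widehat\theta$ and side information $S$, and guesses a target $T$ taking finitely many values. As in [1], $S$ and $T$ are independent, and $(S,T)\leftrightarrow\mathbf Z\leftrightarrow\widehat\theta$ is a Markov chain.

**Definition 2 (Success probability).** For a possibly randomized attack $\varphi$, set
$$\mathcal P_{\rm Suc}(\varphi)=\mathrm P\{\varphi(\widehat\theta,S)=T\},\qquad P_{\rm m}=\max_t\mathrm P\{T=t\}.$$

The best constant guess has success probability $P_{\rm m}$. We exclude the trivial case $P_{\rm m}=1$. The *Bayesian attacker* outputs a value of largest posterior probability. It is optimal conditionally on each observation, so it does at least as well as any other attack.

**Definition 3 (MIA).** Let $T\in\{0,1\}$, and let $J$ be uniform on $\{1,\dots,n\}$, with $T$, $J$ and $(\mathbf Z,\widehat\theta,Z)$ independent. Set $S=Z_J$ if $T=1$, and $S=Z$ if $T=0$. The observed loss is $R=\varrho(\widehat\theta,S)$.

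When $R$ is integrable, these definitions give
$$\mathcal E_{\rm G}=\mathbb E[R\mid T=0]-\mathbb E[R\mid T=1].\tag{1}$$
There are two *threshold attacks* at each level $r$. The first outputs $0$ exactly when $R>r$, and the second gives the opposite answer.

## 3. Main Results

### 3.1. From the Generalization Gap to an Attack

**Theorem 1 (Integrable loss).** *Consider a MIA with $\mathbb E|R|<\infty$. For any $M>0$, put*
$$c(M)=\frac1{2M}\int_M^\infty \mathrm P\{|R|\ge r\}\,dr .$$
*Then some constant guess or threshold attack $\varphi$ satisfies*
$$\mathcal P_{\rm Suc}(\varphi)\ge\max\left\{P_{\rm m},\ P_{\rm m}\left(\frac{|\mathcal E_{\rm G}|}{2M}-\frac{c(M)}{1-P_{\rm m}}-1\right)+1\right\}.\tag{2}$$

*Proof.* A constant guess attains the first term. For the second, define the advantage
$$D(r)=\mathrm P\{R>r\mid T=0\}-\mathrm P\{R>r\mid T=1\}.$$
The two conditional error probabilities of the first threshold attack sum to $1-D(r)$, and those of the second sum to $1+D(r)$. Each hypothesis has prior probability at most $P_{\rm m}$. Hence the better of the two attacks, $\varphi_r$, satisfies
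$$\mathcal P_{\rm Suc}(\varphi_r)\ge 1-P_{\rm m}\bigl(1-|D(r)|\bigr).\tag{3}$$

Each hypothesis also has prior probability at least $1-P_{\rm m}$. So both conditional probabilities of an event $B$ lie in $[0,\mathrm P(B)/(1-P_{\rm m})]$. Taking $B=\{R>r\}$ and $B=\{R\le -r\}$ gives
$$|D(r)|+|D(-r)|\le\frac{\mathrm P\{|R|\ge r\}}{1-P_{\rm m}},\qquad r>0.\tag{4}$$

Insert $R=\int_{\mathbb R}(\mathbf 1\{R>r\}-\mathbf 1\{0>r\})\,dr$ into (1). By Fubini's theorem and (4),
$$|\mathcal E_{\rm G}|=\left|\int_{\mathbb R}D(r)\,dr\right|\le\int_{-M}^M|D(r)|\,dr+\frac{2M\,c(M)}{1-P_{\rm m}} .$$
At some $r\in[-M,M]$, the function $|D|$ is at least its average over that interval. For this $r$,
$$|D(r)|\ge\frac{|\mathcal E_{\rm G}|}{2M}-\frac{c(M)}{1-P_{\rm m}},$$
and (3) gives (2). ∎

**Corollary 1 (Theorems 2–4 of [1]).** *Inequality (2) holds with $c(M)$ replaced by $C$ in each of the following cases.*

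*(a) Bounded loss: $|R|\le\ell_{\max}$, with $M=\ell_{\max}$ and $C=0$.*

*(b) Sub-Gaussian loss: $\mathrm P\{|R|\ge r\}\le2e^{-r^2/(2\sigma^2)}$ for all $r\ge0$, with any $M>0$ and*
$$C=\frac{\sigma^2}{M^2}\,e^{-M^2/(2\sigma^2)} .$$

*(c) Tail-bounded loss: $\mathrm P\{|R|\ge r\}\le2e^{-r/(2\sigma^2)}$ for all $r\ge0$, with any $M>0$ and*
$$C=\frac{2\sigma^2}{M}\,e^{-M/(2\sigma^2)} .$$

*Proof.* In each case $R$ is integrable, so it suffices to check that $c(M)\le C$. In (a) the tail integral vanishes. In (b) it is at most
$$\int_M^\infty \frac rM\,2e^{-r^2/(2\sigma^2)}\,dr=\frac{2\sigma^2}{M}e^{-M^2/(2\sigma^2)} .$$
In (c) it is at most $\int_M^\infty2e^{-r/(2\sigma^2)}\,dr=4\sigma^2e^{-M/(2\sigma^2)}$. Divide by $2M$. ∎

The hypothesis in (b) is the standard tail bound for a sub-Gaussian variable with variance proxy $\sigma^2$, and it is the form used in [1]. There $M$ is called $R_{\max}$ and is required to be at least a level $r_0>0$. The error terms of [1] in cases (b) and (c) are, respectively,
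$$\left(1+\frac{\sigma^2}{M^2}\right)e^{-M^2/(2\sigma^2)}\qquad\text{and}\qquad\left(1+\frac{2\sigma^2}{M}\right)e^{-M/(2\sigma^2)} .$$
Both are larger than ours, so Corollary 1 contains the original theorems at full strength.

The proof in [1] has two stages, and both disappear here. The first builds the optimal test from the conditional densities of $R$, expresses its success as a weighted $L^1$ distance, and compares that with an unweighted distance. This is replaced by the count of errors in (3).

The second stage estimates $\mathbb E[|R|\mathbf 1\{|R|\ge M\}]$. It constructs an auxiliary variable with an extremal tail and couples it to $|R|$ through inverse distribution functions. Integrating over thresholds produces the tail probability directly, so the hypothesis applies as it stands.

### 3.2. Mutual Information, Attacks and Generalization

Let $\psi_\theta(\lambda)=\ln\mathbb E[e^{\lambda W_\theta(Z)}]$. Since $W_\theta(Z)$ has mean zero, Jensen's inequality gives $\psi_\theta\ge0$. Define
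$$K(\epsilon)=\operatorname*{ess\,inf}_{\theta}\ \sup_{\lambda\in\mathbb R}\{\lambda\epsilon-\psi_\theta(\lambda)\},$$
where the essential infimum refers to the law of $\widehat\theta$.

**Theorem 2 (Mutual information; cf. [1, Theorem 5]).**

*(a) Every attack with $\mathcal P_{\rm Suc}(\varphi)\ge P_{\rm m}$, including the Bayesian attacker, satisfies*
$$I(T;\widehat\theta\mid S)\ge d_{\rm KL}\bigl(\mathcal P_{\rm Suc}(\varphi)\,\big\|\,P_{\rm m}\bigr).$$
*If $T$ is uniform, this holds for all attacks.*

*(b) For $\epsilon\ge0$,*
$$\mathrm P\{\mathcal G_{\rm G}\ge\epsilon\}\le\frac{I(\mathbf Z;\widehat\theta)+\ln2}{nK(\epsilon)},$$
*where the bound is read as vacuous if $K(\epsilon)=0$ or $I(\mathbf Z;\widehat\theta)=\infty$.*

*(c) We have*
$$I(T;\widehat\theta\mid S)+I(S;\widehat\theta)=I(S;\widehat\theta\mid T)+I(T;\widehat\theta)\le I(\mathbf Z;\widehat\theta).$$
*In a MIA, $I(T;\widehat\theta)=0$.*

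The constant $\ln 2$ in (b) is one bit, and corresponds to the "$+1$" of [1].

*Proof.* For random variables $U,V$, let $P$ be their joint law and $Q$ the product of their marginals. If $f\ge0$ takes finitely many values and is positive $P$-almost surely, then
$$\mathbb E_P[\ln f]\le I(U;V)+\ln\mathbb E_Q[f].\tag{5}$$
Indeed, we may assume $I(U;V)<\infty$, so that $L=dP/dQ$ exists and $I(U;V)=\mathbb E_P[\ln L]$. Jensen's inequality then gives
$$\mathbb E_P[\ln(f/L)]\le\ln\mathbb E_P[f/L]\le\ln\mathbb E_Q[f].$$

**Attack success.** Take $U=T$ and $V=(\widehat\theta,S)$, adding the attacker's independent random seed to $V$ if there is one. Since $S$ and $T$ are independent, $I(U;V)=I(T;\widehat\theta\mid S)$.

Write $u=\mathcal P_{\rm Suc}(\varphi)$ and $p=P_{\rm m}$. Let $f=u/p$ when the guess is correct, and $f=(1-u)/(1-p)$ otherwise. Then $\mathbb E_P[\ln f]=d_{\rm KL}(u\|p)$. Under $Q$ the guess is independent of $T$, so it is correct with some probability $b\le p$, and $b=p$ if $T$ is uniform. Under either hypothesis of (a),
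$$\mathbb E_Q[f]=1-\frac{(u-p)(p-b)}{p(1-p)}\le1 .$$
Thus (5) proves (a).

**Generalization gap.** Take $U=\mathbf Z$ and $V=\widehat\theta$, and fix $0<k<K(\epsilon)$. Let $f(\mathbf z,\theta)=e^{nk}$ when $\sum_iW_\theta(z_i)\ge n\epsilon$, and $f=1$ otherwise.

For almost every $\theta$ there is a $\lambda$ with $\lambda\epsilon-\psi_\theta(\lambda)>k$. It is positive because $\psi_\theta\ge0$ and $\epsilon\ge0$. Therefore
$$f(\mathbf z,\theta)\le1+\prod_{i=1}^n e^{\,k+\lambda(W_\theta(z_i)-\epsilon)} .$$
For this fixed $\theta$ and i.i.d. samples, the factors are independent and each has mean at most $1$. Integrating the resulting bound $\mathbb E[f(\mathbf Z,\theta)]\le2$ over $\theta$ gives $\mathbb E_Q[f]\le2$. Now (5) yields
$$nk\,\mathrm P\{\mathcal G_{\rm G}\ge\epsilon\}\le I(\mathbf Z;\widehat\theta)+\ln2 .$$
Letting $k\uparrow K(\epsilon)$ proves (b).

**Information loss.** By the chain rule, both sums in (c) equal $I(S,T;\widehat\theta)$. By data processing, this is at most $I(\mathbf Z;\widehat\theta)$. In a MIA, $T$ and $\widehat\theta$ are independent by definition. ∎

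Part (c) is the same standard calculation as in [1]. For (a) and (b), the proof in [1] uses data processing for relative entropy, joint convexity and monotonicity of $d_{\rm KL}$, a binary entropy estimate, and scaling rules for Fenchel–Legendre duals. Inequality (5) and the two choices of $f$ replace all of these.

## 4. An Example Attaining the Bound

The simplification in Theorem 1 loses nothing for a balanced prior, whatever the distribution of $|R|$.

**Proposition 1 (Sharpness).** *Let $\mu$ be a law on $[0,\infty)$ with finite mean, and let $M>0$ satisfy $\delta=\mu((M,\infty))>0$. There is a MIA with $P_{\rm m}=1/2$ and $|R|\sim\mu$ in which the Bayesian attacker's success probability equals the right side of (2).*

*Proof.* Let the samples be uniform on $(0,1)$. Choose $g\ge0$ with $g(Z)\sim\mu$, and put $A=\{g>M\}$. The algorithm outputs a list $\widehat\theta=(\widehat\theta_1,\dots,\widehat\theta_n)$. If $Z_i\in A$, it sets $\widehat\theta_i=Z_i$. Otherwise it draws $\widehat\theta_i$ independently and uniformly from $A$.

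Let $\varrho(\theta,z)=-g(z)$ if $z$ is on the list $\theta$, and $\varrho(\theta,z)=g(z)$ otherwise. Then $|R|=g(S)\sim\mu$. Almost surely, $S$ is on the list exactly when $T=1$ and $S\in A$. Hence
$$\mathcal E_{\rm G}=2\int_A g(z)\,dz=2M\delta+4M\,c(M),$$
and the right side of (2) equals $(1+\delta)/2$.

Under either hypothesis, $S\notin A$ has probability $1-\delta$. On that event, under either hypothesis, $(\widehat\theta,S)$ is uniform on $A^n\times A^c$. Every attack therefore errs with probability at least $(1-\delta)/2$. Together with Theorem 1, this proves equality. ∎

## 5. Summary and Concluding Remarks

The expected generalization gap is the signed area under the advantage curve of threshold attacks. A tail condition limits the area contributed by distant thresholds, so a large gap forces some moderate threshold to perform well. This proves the three gap theorems of [1] at once, with smaller error terms. The mutual information bounds follow from Jensen's inequality applied to two explicit functions, together with the chain rule and data processing.

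Proposition 1 uses a balanced prior and a loss of either sign, as the model of [1] permits. We make no claim of sharpness for unbalanced priors or nonnegative losses.

## Appendix A. The Statement of the Mutual Information Theorem

Theorem 2 contains the three inequalities established in the proof of [1, Theorem 5]. The printed statement differs from that proof in three ways, and each literal reading is false. None of these issues affects Corollary 1.

**Attacks worse than a constant guess.** Part (a) is printed for all attacks, but proved in [1] for the Bayesian attacker. Take a MIA with constant $\widehat\theta$ and $\mathrm P\{T=1\}=1/4$, and always guess $1$. Then $I(T;\widehat\theta\mid S)=0<d_{\rm KL}(1/4\|3/4)$.

**Centering of the gap.** The proof in [1] centers the empirical risk at the risk of the trained model, as our Definition 1 does. The definition in [1] instead averages that risk over $\widehat\theta$. The two conventions give the same $\mathcal E_{\rm G}$, but (b) fails under the second.

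To see this, let $\widehat\theta$ be a fair bit independent of the data, let $Z\sim\mathcal N(0,1)$, and let $\varrho(\theta,z)=\theta+z$. The gap under the second convention is $\frac12-\widehat\theta-\frac1n\sum_iZ_i$, which is at least $1/4$ with probability at least $1/4$. However, $I(\mathbf Z;\widehat\theta)=0$, and $K(1/4)=1/32$ with either centering of $W_\theta$. The printed bound $32/n$ thus fails for $n>128$.

The second convention does give a true statement if $W_\theta$ is centered in the same way and the supremum defining $K$ is restricted to $\lambda\ge0$. Our proof covers that version too, since it uses the centering only to determine the sign of $\lambda$.

**The chain rule identity.** The printed version of (c) omits $I(T;\widehat\theta)$. This is correct for a MIA, but not for attribute inference in general. Let $n=1$, let $T$ be a fair binary attribute of $Z_1$, let $\widehat\theta=T$, and let $S$ be constant. Then $I(T;\widehat\theta\mid S)=\ln2$, whereas $I(S;\widehat\theta\mid T)-I(S;\widehat\theta)=0$.

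## References

[1] G. Del Grosso, G. Pichler, C. Palamidessi, P. Piantanida, Bounding information leakage in machine learning, Neurocomputing 534 (2023) 1–17. arXiv:2105.03875.

[2] R. Shokri, M. Stronati, C. Song, V. Shmatikov, Membership inference attacks against machine learning models, in: IEEE Symposium on Security and Privacy, 2017.

[3] S. Yeom, I. Giacomelli, M. Fredrikson, S. Jha, Privacy risk in machine learning: Analyzing the connection to overfitting, in: IEEE Computer Security Foundations Symposium, 2018. arXiv:1709.01604.

[4] J. W. Bentley, D. Gibney, G. Hoppenworth, S. K. Jha, Quantifying membership inference vulnerability via generalization gap and other model metrics, 2020. arXiv:2009.05669.

[5] E. Aubinais, E. Gassiat, P. Piantanida, Fundamental limits of membership inference attacks on machine learning models, 2023. arXiv:2310.13786.

[6] E. L. Lehmann, Some concepts of dependence, Annals of Mathematical Statistics 37 (1966) 1137–1153.

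[7] E. Rio, Covariance inequalities for strongly mixing processes, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 29 (1993) 587–597.

[8] R. Bassily, S. Moran, I. Nachum, J. Shafer, A. Yehudayoff, Learners that use little information, in: Algorithmic Learning Theory, 2018. arXiv:1710.05233.

[9] S. Gerchinovitz, P. Ménard, G. Stoltz, Fano's inequality for random variables, Statistical Science 35 (2020). arXiv:1702.05985.

[10] Y. Liu, Y. Fan, D. Gündüz, Tighter information-theoretic generalization bounds via a novel class of change of measure inequalities, 2026. arXiv:2602.07999.

[11] M. D. Donsker, S. R. S. Varadhan, Asymptotic evaluation of certain Markov process expectations for large time, I, Communications on Pure and Applied Mathematics 28 (1975) 1–47.

[12] C. Kipnis, C. Landim, Scaling Limits of Interacting Particle Systems, Springer, 1999.
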